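# Cone Enlargements and Hereditary Indecomposability Under Arbitrarily Slow Euclidean Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho(n)>1$ tend to infinity, however slowly. We construct an infinite dimensional, uniformly convex and uniformly smooth Banach space whose $n$-dimensional subspaces are all $\rho(n)$-isomorphic to Euclidean space and which has the following property: if two closed convex cones contain normalized weakly null sequences, then each meets every enlargement of the other nontrivially. In this space every nonzero closed normal cone has a bounded base and every closed convex generating cone has an interior point. The space is hereditarily indecomposable. Consequently, a nondecreasing bound on Euclidean distortion forces an infinite dimensional Banach space to contain a closed normal cone without a bounded base, or an unconditional basic sequence, exactly when the bound is uniform. For any fixed radius of enlargement, the intersection property holds under an equivalent norm on $\ell^2$.

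**Keywords.** Cone enlargements; Normal cones; Hereditarily indecomposable spaces; Proper efficiency.

**2020 Mathematics Subject Classification.** 46B03, 46B40, 46B70, 90C29.

## 1. Introduction

A solution of a vector optimization problem is regarded as proper when it survives a small enlargement of the ordering cone. Durea [1] compares four such enlargements, and two hypotheses run through his results. Normality makes the metric enlargements pointed [1, Proposition 3.3]. A bounded base is needed for them to have a nonzero dual cone [1, Remark 2.7], and it is assumed when solutions are shown to be proper [1, Proposition 5.1]. A bounded base also underlies the density theorems of Petschke [2] and of Borwein and Zhuang [3].

The two hypotheses agree in finite dimension and differ in Hilbert space. The cone $\ell^2_+$ is normal and generating, but it has neither a bounded base nor an interior point, and the norm version of the Arrow–Barankin–Blackwell theorem fails for it [4]. One would expect such cones in every infinite dimensional space whose geometry is sufficiently Euclidean. A standard measure of this is
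$$d_n(X)=\sup\{d_{BM}(Y,\ell_2^n)\mid Y\subset X,\ \dim Y=n\},$$
where $d_{BM}$ is the Banach–Mazur distance. Slow growth of $d_n(X)$ does have infinite dimensional consequences, such as the hereditary approximation property [5].

We show that no rate of growth suffices. There are spaces with $d_n(X)$ growing as slowly as we please in which normality implies a bounded base and closed convex generating cones are solid. Both facts follow from one theorem on intersections of enlargements. Applied to subspaces, that theorem says that $X$ is hereditarily indecomposable (HI): no two infinite dimensional closed subspaces form a topological direct sum.

The first HI space is due to Gowers and Maurey [6]. The closest earlier result is Ferenczi's uniformly convex HI space [7], obtained by complex interpolation of a family of norms [8]. There, non-Hilbertian norms occupy a fixed part of the boundary, so interpolation gives a power bound for $d_n$. We are not aware of an earlier HI space with $d_n=n^{o(1)}$.

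We borrow the coding of Maurey and Rosenthal [9], in the form of [6, Section 1], and Ferenczi's idea of letting the coded functionals vary along the boundary. We also use the method by which Odell and Schlumprecht [10] transfer the distortion of Schlumprecht's space [11] to $\ell^2$. For HI properties of quotients, see [12]. The new feature is that every boundary norm is equivalent to the Hilbert norm. These norms sit on infinitely many arcs of rapidly decreasing length, and a random selection argument (Lemma 5.1) keeps the different arcs from interfering.

Section 2 states the main theorems. Section 3 prepares certain subsets of $\ell^2$, and Section 4 defines the space and estimates $d_n$. The intersection property is proved in Section 5. Section 6 gives the consequences for ordering cones and proper solutions.

Banach spaces are real, and a complex space is regarded as a real one. We write $D_X$ for the closed unit ball, $d(x,A)$ for the distance from $x$ to $A$, and $\operatorname{dist}_2$ for distance in $\ell^2$. A *subquotient* is a closed subspace of a quotient. The dual of a subquotient of $X$ is a subquotient of $X^*$.

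## 2. Cone Enlargements and Main Results

Let $C$ be a closed convex cone. It is *normal* if there is $\alpha>0$ with $\|x+y\|\ge\alpha\|x\|$ for all $x,y\in C$, and *generating* if $C-C$ is the whole space. It is *well-based* if it is generated by a bounded convex set whose closure omits $0$. For $C\neq\{0\}$, this amounts to the existence of a continuous linear functional that dominates the norm on $C$. In particular, well-based cones are normal.

**Definition 2.1.** For $\varepsilon>0$, put
$$C^\varepsilon=\{u\mid d(u,C)\le\varepsilon\|u\|\}.$$
This is the first type enlargement of [1]. We call a closed convex cone *diffuse* if it contains a normalized weakly null sequence.

The next fact is known; compare [4, Section 2].

**Lemma 2.1.** *A nonzero closed convex pointed cone $C$ in a reflexive space is well-based if and only if it is not diffuse.*

*Proof.* A functional dominating the norm on $C$ excludes normalized weakly null sequences. Conversely, suppose $C$ is not diffuse, and let $W$ be the weak closure of its set of unit vectors. By the Eberlein–Šmulian theorem, $0\notin W$. Since $0$ is an extreme point of $C$, Milman's theorem gives $0\notin\overline{\operatorname{conv}}\,W$. This bounded convex set generates $C$. □

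From now on, until Corollary 6.2, we fix $\rho:\mathbb N\to(1,\infty)$ with $\rho(n)\to\infty$.

**Theorem 2.1.** *There is a separable infinite dimensional Banach space $X$ such that:*

*(i) $X$ is uniformly convex and uniformly smooth, and $d_n(X)\le\rho(n)$ for all $n$;*

*(ii) if $C,K$ are diffuse cones in a subquotient of $X$ or of $X^*$, then $C\cap K^\varepsilon\ne\{0\}$ for every $\varepsilon>0$.*

**Theorem 2.2.** *For each $\varepsilon>0$, there is an equivalent norm on $\ell^2$ for which (i) holds, and (ii) holds for this value of $\varepsilon$.*

**Remark 2.1.** Infinite dimensional closed subspaces of a reflexive space are diffuse cones. Hence the space of Theorem 2.1 is HI and contains no unconditional basic sequence.

## 3. Almost Orthogonal Sets in Hilbert Space

This section is a version of the construction in [10]. We give the proofs because we need a selection rule that works for many sequences of vectors at once.

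Let $c_{00}$ be the space of finitely supported complex sequences, with the bilinear pairing $\langle f,x\rangle=\sum_t f(t)x(t)$. Products, moduli and inequalities are coordinatewise. For an interval $E\subset\mathbb N$, we write $Ex$ for the restriction of $x$ to $E$. Vectors are *successive* if each support lies entirely before the next.

Put $m_k=4^{k+2}$ and $n_0=2$, and choose integers
$$n_k\ge(3m_k)^{\log_2(2n_{k-1})}\qquad(k\ge1).$$
Then $\log m_k/\log n_k\to0$. Iteration from $\|\cdot\|_\infty$, as in [11], gives a lattice norm with $\|\cdot\|_\infty\le\|\cdot\|_S\le\|\cdot\|_1$ and
$$\|a\|_S=\max\Big\{\|a\|_\infty,\ \sup_{k\ge1}\frac{\|a\|_{(n_k)}}{m_k}\Big\},\qquad \|a\|_{(d)}=\sup_{E_1<\dots<E_d}\sum_{l=1}^d\|E_la\|_S .$$
Let $\mathcal D$ be the set of nonnegative elements of $c_{00}$ in the dual unit ball. For $a\geq0$ and successive $a_l^*\in\mathcal D$,
$$\langle a_1^*+\dots+a_d^*,a\rangle\le\|a\|_{(d)}.\tag{3.1}$$

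**Definition 3.1.** Consider vectors $u\in c_{00}$ with $\|u\|_2\le1$ and $|u|^2\le aa^*$, where $a,a^*\in c_{00}$ are nonnegative.

(i) We write $u\in V_N$ if one can take $\|a\|_{(N)}\le2$ and $a^*\in\mathcal D$.

(ii) We write $u\in B_k$ if one can take $\|a\|_{(n_{k-1})}\le4$, with $m_ka^*$ a sum of at most $n_k$ successive elements of $\mathcal D$.

These sets are stable under restriction and conjugation, and $V_N$ decreases with $N$.

**Lemma 3.1.** *If $u\in B_k$, then $\|u\|_\infty\le2^{-k}$. If also $v\in B_l$ with $l<k$, then $\langle|u|,|v|\rangle\le2^{-l}$. Moreover, if $\|x\|_2=1$ and $\gamma>0$, at most $3\gamma^{-2}$ of the sets $B_k$ contain a vector $b$ with $\langle|b|,|x|\rangle>\gamma$.*

*Proof.* The first assertion follows from $|u|^2\le4/m_k$. Let $(a,a^*)$ and $(c,c^*)$ be factors for $u$ and $v$. By Cauchy–Schwarz and (3.1),
$$\langle|u|,|v|\rangle^2\le\langle c^*,a\rangle\langle a^*,c\rangle\le16/m_l=4^{-l}.$$
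Hence vectors $b_1,\dots,b_h$ taken from sets with distinct indices satisfy $\|\sum_s|b_s|\|_2^2\le3h$. If each has $\langle|b_s|,|x|\rangle>\gamma$, then $h\gamma\le\sqrt{3h}$. □

**Lemma 3.2.** *Let $n=n_k$ and $k\le p_0<\dots<p_n$. Suppose that $v_t$ is supported in $(p_{t-1},p_t]$ and belongs to $V_{N_t}$, where $N_t=n_{p_{t-1}}$. Then $n^{-1/2}\sum_{t=1}^nv_t\in B_k$.*

*Proof.* Choose factors $a_t,a_t^*$ supported in $(p_{t-1},p_t]$. For a nonempty interval $I\subset\{1,\dots,n\}$, put $a_I=\sum_{t\in I}a_t$.

Fix $i\geq1$. The terms with $p_t\le i$ have total $\ell^1$-norm at most $2i\le m_i$. At most one term has $p_{t-1}<i<p_t$, and it satisfies $\|a_t\|_{(n_i)}\le2m_i$. All other terms satisfy $\|a_t\|_{(n_i)}\le2$. Thus
$$m_i^{-1}\|a_I\|_{(n_i)}\le3+2|I|/m_i.\tag{3.2}$$

Define $\theta\in(0,1)$ by $(2n_{k-1})^{1-\theta}=2$, and put $\psi(s)=3s^\theta+2s/m_k$. Let $\lambda\ge1$ be the least number such that $\|a_I\|_S\le\lambda\psi(|I|)$ for all $I$.

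Consider $n_{k-1}$ successive intervals $E_l$. Fewer than $n_{k-1}$ of the intervals $(p_{t-1},p_t]$ meet two or more of them, and each corresponding term contributes at most $2\le\psi(1)$ to $\sum_l\|E_la_I\|_S$. The other contributing indices form at most $n_{k-1}$ disjoint intervals, one for each $E_l$. Hölder's inequality, applied to these at most $2n_{k-1}$ groups, gives
$$\|a_I\|_{(n_{k-1})}\le\lambda\big(6|I|^\theta+2|I|/m_k\big)\le2\lambda\psi(|I|).\tag{3.3}$$

Suppose $\lambda>1$, and take $I$ with $\|a_I\|_S=\lambda\psi(|I|)$. By (3.2) and $\|a_I\|_\infty\leq2$, this norm is attained at an index $i<k$. Then (3.3) bounds it by $2\lambda\psi(|I|)/m_1$, a contradiction. So $\lambda=1$.

Since $n^{1-\theta}\ge3m_k$, (3.3) now gives $\|\sum_ta_t\|_{(n_{k-1})}\le4n/m_k$. The required factors are $(m_k/n)\sum_ta_t$ and $m_k^{-1}\sum_ta_t^*$. □

**Lemma 3.3.** *For $N\ge2$ and $\eta>0$, there are an integer $M=M(N,\eta)$ and a random set $I\subset\{1,\dots,M\}$ with $|I|\ge N$ such that, for all successive $\ell^2$-unit vectors $u_1,\dots,u_M\in c_{00}$,*
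$$\mathbb E\operatorname{dist}_2(u_I,V_N)^2\le\eta,\qquad\text{where }u_I=|I|^{-1/2}\sum_{t\in I}u_t.$$
*The distribution of $I$ does not depend on the vectors.*

*Proof.* Take $k$ so large that $s=\lfloor\log n_k/\log N\rfloor$ satisfies $\log m_k\le\eta s$, and put $M=N^s$. Choose $h$ uniformly in $\{1,\dots,s\}$, and then $I$ uniformly among the $N$-adic intervals of length $N^h$.

For each $N$-adic interval $I$, singletons included, $w_I=|u_I|^2$ is a probability vector. Lozanovskii's factorization theorem [13] gives $w_I=a_Ia_I^*$ with $a_I\ge0$, $\|a_I\|_S\le1$ and $a_I^*\in\mathcal D$. We take both factors supported on $\operatorname{supp}w_I$, and all logarithms and quotients are computed there. Put
$$\phi(I)=\langle w_I,\log a_I\rangle+\log|I|.$$

Suppose $|I|\ge N$, let $I'$ run over its $N$ children, and put $\bar a=N^{-1}\sum a_{I'}$. Then $\|\bar a\|_S\le1$. Also $\|\bar a\|_{(N)}\le2$, because two families of $N$ successive intervals have fewer than $2N$ intersecting pairs. Hence $v=u_I\sqrt{\bar a/a_I}$, which satisfies $|v|^2=\bar aa_I^*$, belongs to $V_N$. Using $1-y\le-\log y$, we obtain
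$$\|u_I-v\|_2^2\le2-2\langle w_I,\sqrt{\bar a/a_I}\rangle\le\langle w_I,\log(a_I/\bar a)\rangle=\phi(I)-\frac1N\sum_{I'}\phi(I').$$

These differences telescope over the generations. Put $R=\{1,\dots,M\}$ and $\tilde a=M^{-1}\sum_ta_{\{t\}}$. Jensen's inequality and (3.1) give
$$s\,\mathbb E\operatorname{dist}_2(u_I,V_N)^2\le\langle w_R,\log(a_R/\tilde a)\rangle\le\log\Big\langle\sum_ta_{\{t\}}^*,a_R\Big\rangle\le\log m_k.\qquad\square$$

## 4. The Space and Its Local Properties

We choose increasing sequences of integers $r_i$ and $k_i$, with $r_i$ even, in the order $r_1,k_1,r_2,k_2,\dots$. Put
$$\omega_i=\frac{4^i}{\log r_i},\qquad M_i=M(r_i^2,i^{-3}).$$
We require $2^{k_i}\ge r_i^2$, $\omega_1\le1/4$, $\omega_{i+1}\le\omega_i/2$, and
$$2\omega_{i+1}\log(16r_iM_in_{k_i})<r_i^{-2},\tag{4.1}$$
$$\min\{n^2+1,r_i\}^{\omega_i}\le\rho(n)^{2^{-i}}\quad\text{for all }n.\tag{4.2}$$
It suffices to take each new integer large enough. For (4.2), note that $r_i^{\omega_i}=e^{4^i}$ does not depend on $r_i$. Thus only a fixed finite set of values of $n$ needs attention, and for these the left side tends to $1$ as $r_i\to\infty$.

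Let $\mu$ be normalized length on the unit circle $\mathbb T$. Partition $\mathbb T$ into arcs $\Gamma_i$ of measure $\omega_i$, $i\ge0$, where $\omega_0=1-\sum_{i\ge1}\omega_i\ge1/2$. Put
$$r_0=1,\qquad H_i=\Gamma_0\cup\dots\cup\Gamma_i,\qquad\tau_i=\mu(\mathbb T\setminus H_i)\le2\omega_{i+1}.$$

Among the simple Borel functions $\mathbb T\to B_{k_i}$, choose a countable set $\mathcal P_i$ that is dense for the norm of $L^2(\mathbb T;\ell^2)$. Let $\sigma$ be an injection into $\mathbb N$ of the set of tuples $(j;P_1,\dots,P_s)$, where $j\geq1$, $s\ge0$ and $P_1,\dots,P_s\in\bigcup_i\mathcal P_i$. We require $\sigma(j;\dots)>j$.

**Definition 4.1.** A sequence $P_1,\dots,P_d$ is *$j$-special* if $d\le r_j$ and $P_s\in\mathcal P_{i_s}$ for every $s$, where $i_s=\sigma(j;P_1,\dots,P_{s-1})$. We call $i_s$ the *code* of the $s$-th term.

A code determines all preceding terms. In particular, the codes within one sequence are distinct.

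Fix a set $\Lambda\subset\{1,2,\dots\}$. For $z\in\Gamma_j$ with $j\in\Lambda$, define
$$\nu_z(x)=\max\Big\{\|x\|_2,\ \sup\Big|\sum_s\langle P_s(z),Ex\rangle\Big|\Big\},$$
the supremum being over intervals $E$ and $j$-special sequences. On all other arcs, put $\nu_z=\|\cdot\|_2$.

These norms depend measurably on $z$, and interval projections are contractive for them. By Lemma 3.1,
$$\|x\|_2\le\nu_z(x)\le\min\{\|x\|_1,\ r_j\|x\|_2\}\qquad(z\in\Gamma_j).\tag{4.3}$$
The dual norms therefore satisfy $\nu_z^*\le\|\cdot\|_2$.

Let $\mathcal H$ consist of the bounded analytic functions on the unit disc whose values are supported in one finite interval, depending on the function. Statements about boundary values are understood almost everywhere, and we abbreviate $\nu_z(F(z))$ to $\nu_z(F)$.

**Definition 4.2.** The space $X=X_\Lambda$ is the completion of $c_{00}$ under
$$\|x\|=\inf\big\{\operatorname{ess\,sup}_z\nu_z(F)\mid F\in\mathcal H,\ F(0)=x\big\}.$$

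We have $\|x\|_2\le\|x\|\le\|x\|_1$, and interval projections are contractive. We denote the dual norm by $\|\cdot\|_*$ and identify the real dual through $\operatorname{Re}\langle\cdot,\cdot\rangle$. The next lemma is standard in the theory of [8].

**Lemma 4.1.** *(i) For $F,G\in\mathcal H$,*
$$\|F(0)\|\le\exp\int\log\nu_z(F)\,d\mu,\qquad\|G(0)\|_*\le\exp\int\log\nu_z^*(G)\,d\mu.$$

*(ii) If $x,f$ are supported in a finite interval $E$, there are $F,G\in\mathcal H$ supported in $E$ with $F(0)=x$, $G(0)=f$, $\nu_z(F)\le\|x\|$ and $\nu_z^*(G)\le\|f\|_*$.*

*Proof.* (i) Multiply $F$ by the outer function that equals $1$ at $0$ and has modulus proportional to $(\nu_z(F)+\eta)^{-1}$. Letting $\eta\to0$ gives the first inequality. The maximum principle for $\langle G,F\rangle$ gives $\|G(0)\|_*\le\operatorname{ess\,sup}\nu_z^*(G)$, so the same argument proves the second.

(ii) The functions $F\in H^2(\mathbb C^E)$ with $F(0)=x$ and $\nu_z(F)\le\|x\|+\eta$ form a nonempty weakly compact set. Intersecting over $\eta>0$ gives $F$.

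By (i) and Jensen's inequality, the functional $F\mapsto\langle f,F(0)\rangle$ is bounded by $\|f\|_*\int\nu_z(F)\,d\mu$. Extend it to $L^1(\mathbb T;\mathbb C^E)$ with the same bound. The extension is represented by a function $G$ with $\nu_z^*(G)\le\|f\|_*$. Since $\int z^mG\,d\mu=0$ for $m\ge1$, this function is analytic, and $G(0)=\int G\,d\mu=f$. □

**Proposition 4.1.** *The spaces $X$ and $X^*$ are uniformly convex, and $d_n(X)\le\rho(n)$ for every $n$.*

*Proof.* Let $x,y\in c_{00}\cap D_X$, and take functions $F,F'$ for them from Lemma 4.1(ii). With $q=2/\omega_0$, Lemma 4.1(i) and Jensen's inequality give
$$\Big\|\frac{x\pm y}2\Big\|^q\le\frac1{\omega_0}\int_{\Gamma_0}\Big\|\frac{F\pm F'}2\Big\|_2^2d\mu.$$
By the parallelogram law, the two right sides add up to at most $1$. So $X$ is uniformly convex, hence reflexive, and $c_{00}$ is dense in $X^*$. The same argument then applies to $X^*$.

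We use the Lindenstrauss–Pełczyński–Kwapień criterion [14, Chapter 2]. A real Banach space $Y$ is $\lambda$-isomorphic to a Hilbert space if
$$\sum\|y_a\|^2\le\lambda^2\sum\|x_b\|^2$$
for all finite families such that $\sum\varphi(y_a)^2\le\sum\varphi(x_b)^2$ for every $\varphi\in Y^*$.

Let $Y\subset X$ have real dimension $n$. Apply Carathéodory's theorem for cones to $\sum(y_a\otimes y_a,\|y_a\|^2)$ and to $\sum(x_b\otimes x_b,\|x_b\|^2)$. This reduces both families to $m=n^2+1$ vectors. The domination then gives $y_a=\sum_bA_{ab}x_b$ for a real contraction $A$ on $\ell_2^m$. It remains to bound the action of $A$ on $m$-tuples in $X$, and by density we may take $x_b\in c_{00}$.

Choose $F_b$ for $x_b$ by Lemma 4.1(ii), and put $F_a'=\sum_bA_{ab}F_b$. On $\Gamma_j$, Cauchy–Schwarz and (4.3) give
$$\sum_a\nu_z(F_a')^2\le\min\{m,r_j\}^2\sum_b\|x_b\|^2.$$
The geometric mean is superadditive. Hence Lemma 4.1(i) and (4.2) yield
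$$\sum_a\|y_a\|^2\le\exp\int\log\sum_a\nu_z(F_a')^2\,d\mu\le\rho(n)^2\sum_b\|x_b\|^2.\qquad\square$$

**Remark 4.1.** Let $\|\cdot\|_{[i]}$ be the norm associated with $\Lambda\setminus\{1,\dots,i\}$, so that $\nu_z$ is replaced by $\|\cdot\|_2$ on $H_i$. The preceding results apply to it. By (4.3) and Lemma 4.1, it is equivalent to $\|\cdot\|$.

## 5. Intersections of Cone Enlargements

**Definition 5.1.** A couple of convex cones $C\subset X$, $C'\subset X^*$ is *rich* if, for every $i$, there are successive finite intervals $E_t$, $t\in\mathbb N$, and vectors $x_t,f_t$ supported in $E_t$ such that
$$\|x_t\|_{[i]}=\|f_t\|_{[i],*}=\langle f_t,x_t\rangle=1,\qquad d(x_t,C)\to0,\qquad d(f_t,C')\to0.$$

**Definition 5.2.** Let $F,G\in\mathcal H$ satisfy $\langle G,F\rangle\equiv1$, and put $w(z)=\max\{1,\nu_z(F),\nu_z^*(G)\}$. For $A\subset c_{00}$ and $\delta>0$, we call $(F,G)$ an *$(A,\delta)$-pair* for $(C,C')$ if $d(F(0),C)<\delta$, $d(G(0),C')<\delta$, and there is a measurable *good set* $U\subset\mathbb T$ such that:

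(i) on $U$, we have $G=\overline F$, $\|F\|_2=1$, $\nu_z(F)\le4$ and $\operatorname{dist}_2(F(z),A)<\delta$;

(ii) $\int_{\mathbb T\setminus U}(1+\log w)\,d\mu<\delta$.

Since $w\le4$ on a good set, any finite family of such pairs satisfies
$$\max_t\log w_t\le\log4+\sum_t\mathbf 1_{\mathbb T\setminus U_t}\log w_t.\tag{5.1}$$

**Lemma 5.1.** *For all $N,p\in\mathbb N$ and $\delta>0$, a rich couple has a $(V_N,\delta)$-pair supported beyond $p$.*

*Proof.* Choose $i$ with $r_i^2\ge N$ and $r_i^{-2}+4/i<\delta$. Put $r=r_i$, $M=M_i$ and $\gamma=1/(rM)$. Take $x_t,f_t$ from Definition 5.1 for this $i$. After discarding initial terms, they are supported beyond $p$ and lie within $\delta/M$ of their cones.

Apply Lemma 4.1(ii) to $\|\cdot\|_{[i]}$ to obtain $F_t,G_t$. The analytic function $\langle G_t,F_t\rangle$ has modulus at most $1$ and equals $1$ at $0$, so it is constant. Thus, for $z\in H_i$, the vectors $u_t=F_t(z)$ are successive $\ell^2$-unit vectors and $G_t(z)=\overline{u_t}$. Outside $H_i$, we have $\nu_z(F_t),\nu_z^*(G_t)\le1$.

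Fix $z\in\Gamma_l$, where $l\le i$ and $l\in\Lambda$. For $t\ne t'$, draw an arrow $t\to t'$ if some $l$-special sequence has terms $P_{s'},P_s$ with $s'<s$ and
$$\langle|P_s(z)|,|u_t|\rangle>\gamma,\qquad\langle|P_{s'}(z)|,|u_{t'}|\rangle>\gamma.$$
At the other points of $H_i$, draw no arrows.

Given $t$, Lemma 3.1 leaves at most $3\gamma^{-2}$ possible codes for $P_s$. Each code determines the preceding terms, of which there are fewer than $r$. By Bessel's inequality, each of these terms allows at most $\gamma^{-2}$ values of $t'$. So at most $3r\gamma^{-4}$ arrows leave $t$.

A uniformly random $M$-element subset of $\{1,\dots,L\}$ therefore contains an arrow with probability at most $3r\gamma^{-4}M^2/(L-1)$. The arrows depend measurably on $z$, since there are only countably many special sequences. For large $L$, Fubini's theorem gives an $M$-element set $J$ such that
$$\Omega=\{z\in H_i\mid J\text{ contains an arrow at }z\}$$
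satisfies $\mu(\Omega)(1+\log r)\le1/i$.

We claim that
$$\nu_z(u_I)\le3\qquad(z\in H_i\setminus\Omega,\ I\subset J,\ |I|\ge r^2).\tag{5.2}$$
For a special sequence occurring in the definition of $\nu_z$, consider the matrix with entries $\langle|P_s(z)|,|u_t|\rangle$, $t\in I$. If some entries exceed $\gamma$, choose one with $s$ maximal. As there are no arrows, every entry exceeding $\gamma$ lies in its row or its column. That row has sum at most $\sqrt{|I|}$, and that column has sum at most $r$. The entries not exceeding $\gamma$ have sum at most $rM\gamma=1$. Dividing by $\sqrt{|I|}$ proves (5.2).

Lemma 3.3 and Fubini's theorem now give one set $I\subset J$ with $|I|\ge r^2$ and
$$\int_{H_i}\operatorname{dist}_2(u_I,V_{r^2})^2\,d\mu\le i^{-3}.$$
Put $F=|I|^{-1/2}\sum_{t\in I}F_t$ and $G=|I|^{-1/2}\sum_{t\in I}G_t$. Let $U$ be the part of $H_i\setminus\Omega$ where $\operatorname{dist}_2(F(z),V_{r^2})<1/i$.

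Only condition (ii) of Definition 5.2 remains to be checked. The rest of $H_i\setminus\Omega$ has measure at most $1/i$, and $w\le3$ there. On $\Omega$ we have $w\le r$, and outside $H_i$ we have $w\le\sqrt M$. By (4.1),
$$\int_{\mathbb T\setminus U}(1+\log w)\,d\mu\le\frac3i+\frac1i+\tau_i\log(16M)<\delta.\qquad\square$$

**Lemma 5.2.** *For all $i,p\in\mathbb N$, a rich couple has a $(B_{k_i},r_i^{-2})$-pair supported beyond $p$.*

*Proof.* Put $n=n_{k_i}$ and $p_0=\max\{p,k_i\}$, and let $0<\delta<r_i^{-2}/n$. By Lemma 5.1, choose in turn $(V_{N_t},\delta)$-pairs $(F_t,G_t)$ supported in $(p_{t-1},p_t]$, where $N_t=n_{p_{t-1}}$ and $1\le t\le n$. Set
$$F=n^{-1/2}\sum_tF_t,\qquad G=n^{-1/2}\sum_tG_t,\qquad U=H_i\cap\bigcap_tU_t.$$

For $z\in U$, Lemma 3.2 gives $b\in B_{k_i}$ with $\|F(z)-b\|_2<\delta$. Split a special sequence occurring in $\nu_z$ according to whether the code is below, equal to or above $i$. Lemma 3.1 gives
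$$\nu_z(b)\le1+1+r_i2^{-k_i}\le3.$$
Hence $\nu_z(F)\le3+r_i\delta\le4$.

Finally, $w\le\sqrt n\max_tw_t$, so (5.1) gives
$$\int_{\mathbb T\setminus U}(1+\log w)\,d\mu\le(\tau_i+n\delta)\log(16n)+n\delta.$$
By (4.1), this is less than $r_i^{-2}$ when $\delta$ is small enough. The other requirements are immediate. □

**Proposition 5.1.** *Let $j\in\Lambda$, and let $(C_1,C_1')$ and $(C_2,C_2')$ be rich. There are $x_a\in C_a$ and $f_a\in C_a'$ such that*
$$|\langle f_a,x_b\rangle-\delta_{ab}|\le\tfrac14\quad(a,b\in\{1,2\}),\qquad\|x_1-x_2\|\,\|f_1+f_2\|_*\le6e^{-4^j/6}.$$

*Proof.* Put $r=r_j$ and $\delta=r^{-2}$, and note that $r\ge e^{4^{j+1}}$. We construct a $j$-special sequence $P_1,\dots,P_r$ together with pairs $(F_s,G_s)$ supported in successive intervals.

Given the preceding terms, let $i_s=\sigma(j;P_1,\dots,P_{s-1})>j$. Lemma 5.2 gives a $(B_{k_{i_s}},\delta)$-pair $(F_s,G_s)$ with good set $U_s$. We use the first couple for even $s$ and the second for odd $s$.

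On $U_s$, the vector $G_s(z)$ is at distance less than $\delta$ from $B_{k_{i_s}}$. Select approximants measurably from a countable dense subset of $B_{k_{i_s}}$, truncate to a simple function, and use the density of $\mathcal P_{i_s}$. This gives $P_s\in\mathcal P_{i_s}$ with
$$\|G_s(z)-P_s(z)\|_2<2\delta\tag{5.3}$$
on $U_s$, except on a set of measure less than $\delta$.

Let $U\subset\bigcap_sU_s$ be the set where (5.3) holds for every $s$. Then $\mu(\mathbb T\setminus U)\le2/r$. Put
$$F=\sum_s(-1)^sF_s,\qquad G=\sum_sG_s,\qquad\Phi(z)=\log\frac{\nu_z(F)\,\nu_z^*(G)}r.$$
On $U$ we have $\|F\|_2=\|G\|_2=\sqrt r$. We estimate $\Phi$ on three sets.

*On $U\cap\Gamma_l$ with $l<j$.* Here (4.3) gives $\Phi\le\log r_l$.

*On $U\cap\Gamma_j$.* Since $(P_s)$ is special, (5.3) gives $\nu_z^*(G)\le1+2r\delta\le2$. To estimate $\nu_z(F)$, take an interval $E$ and a $j$-special sequence $(Q_t)$. Let $h$ be the length of its common initial segment with $(P_s)$. The terms of
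$$\sum_{s,t}(-1)^s\langle Q_t(z),EF_s(z)\rangle$$
fall into the following groups.

- If the codes of $Q_t$ and $P_s$ differ, Lemma 3.1 bounds the term by $2^{-k_j}+\delta\le2r^{-2}$. These terms contribute at most $2$.
- Equal codes require $t=s\le h+1$. The term $t=s=h+1$, if present, contributes at most $1$.
- By (5.3), the sum over $t=s\le h$ differs by at most $2r\delta\le1$ from $\sum_{s\le h}(-1)^s\|EF_s(z)\|_2^2$. This alternating sum has modulus at most $3$: the supporting intervals contained in $E$ are consecutive, and at most two others meet $E$.

Hence $\nu_z(F)\le\max\{\sqrt r,7\}=\sqrt r$, and $\Phi\le\log2-\frac12\log r$.

*Elsewhere.* The remaining set has measure at most $\tau_j+2/r$. By the triangle inequality and (5.1),
$$\Phi\le\log(16r)+2\sum_s\mathbf 1_{\mathbb T\setminus U_s}\log w_s.$$

Integrating, and using $\omega_l\log r_l=4^l$ for $l\geq1$ together with (4.1), we find
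$$\int\Phi\,d\mu\le\sum_{l=1}^{j-1}4^l-\frac{4^j}2+\log2+\frac{\log r}r+\Big(\tau_j+\frac2r\Big)\log(16r)+\frac2r\le1-\frac{4^j}6.$$
By Lemma 4.1(i), $\|F(0)\|\,\|G(0)\|_*\le re^{1-4^j/6}$.

Let $y_1,g_1$ be the sums of $F_s(0),G_s(0)$ over even $s$, and let $y_2,g_2$ be the sums over odd $s$. Then
$$y_1-y_2=F(0),\qquad g_1+g_2=G(0),\qquad\langle g_a,y_b\rangle=\tfrac r2\,\delta_{ab}.$$
Each summand has norm at most $\exp\int\log w_s\,d\mu\le4e^\delta$, so the four sums have norm at most $3r$. Replace each sum by an element of its cone at distance at most $1/r$. The pairings change by at most $7$, and the product $\|y_1-y_2\|\|g_1+g_2\|_*$ changes by at most $25$. Multiplying the two functionals by $2/r$ gives the result. □

**Lemma 5.3.** *Let $Z\subset X$ be a closed real subspace, $\pi:X\to X/Z$ the quotient map, and $C\subset X/Z$ a diffuse cone. Then $(\pi^{-1}C,Z^\perp)$ is rich. Similarly, if $Z\subset X^*$ is a closed real subspace and $C\subset X^*/Z$ is diffuse, then $(Z_\perp,\pi^{-1}C)$ is rich.*

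*Proof.* Fix $i$, and work with $\|\cdot\|_{[i]}$ and its dual and quotient norms. Take a normalized weakly null sequence $(c_t)$ in $C$, with lifts $v_t$ of norm one. Along a subsequence, $v_t$ converges weakly to some $v\in Z$. Along a further subsequence, a gliding hump argument gives successive finite intervals $E_t$ with $v_t-v-E_tv_t\to0$ in norm.

The vectors $E_tv_t$ have norm at most one, and $\pi(E_tv_t)-c_t\to0$. Their norms therefore tend to one, and their normalizations $x_t$ satisfy $\pi x_t-c_t\to0$. In particular, $d(x_t,\pi^{-1}C)\to0$.

Choose a norming functional $f_t$ for $x_t$ supported in $E_t$. Choose also a unit functional $\varphi_t\in Z^\perp$ norming $c_t$. Then $\operatorname{Re}\langle f_t+\varphi_t,x_t\rangle\to2$, so uniform convexity of the dual norm gives $f_t-\varphi_t\to0$. This proves the first assertion. The second follows by exchanging $X$ and $X^*$. □

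*Proof of Theorems 2.1 and 2.2.* Property (i) holds for every $\Lambda$ by Proposition 4.1. Let $j\in\Lambda$ and put $\varepsilon_j=12e^{-4^j/6}$. We show that $C\cap K^{\varepsilon_j}\ne\{0\}$ for diffuse cones $C,K$. It is enough to treat quotients, since this property passes to subspaces.

For $C,K\subset X/Z$, apply Proposition 5.1 to $(\pi^{-1}C,Z^\perp)$ and $(\pi^{-1}K,Z^\perp)$. Then
$$\tfrac12\le\operatorname{Re}\langle f_1+f_2,x_1\rangle\le\|f_1+f_2\|_*\|\pi x_1\|.$$
Thus $\pi x_1\ne0$ and $d(\pi x_1,K)\le\|x_1-x_2\|\le\varepsilon_j\|\pi x_1\|$.

For $C,K\subset X^*/Z$, use $(Z_\perp,\pi^{-1}C)$ and $(Z_\perp,\pi^{-1}(-K))$. Now
$$\tfrac12\le\operatorname{Re}\langle f_1,x_1-x_2\rangle\le\|\pi f_1\|\,\|x_1-x_2\|.$$
Thus $\pi f_1\ne0$ and $d(\pi f_1,K)\le\|f_1+f_2\|_*\le\varepsilon_j\|\pi f_1\|$.

The choice $\Lambda=\{1,2,\dots\}$ proves Theorem 2.1. For Theorem 2.2, take $\Lambda=\{j\}$ with $\varepsilon_j\le\varepsilon$. Lemma 4.1(i), applied to constant functions, then gives $\|x\|_2\le\|x\|\le e^{4^j}\|x\|_2$. □

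## 6. Application to Ordering Cones and Optimization Problems

In this section, $Y$ is any subquotient of the space of Theorem 2.1 or of its dual.

**Corollary 6.1.** *For a nonzero closed convex cone $C\subset Y$, the following are equivalent:*

*(i) $C$ is normal;*

*(ii) $C^\varepsilon$ is pointed for some $\varepsilon>0$;*

*(iii) $C$ is well-based.*

*Proof.* The implication (i)⇒(ii) is [1, Proposition 3.3], and (iii)⇒(i) holds in every space. Under (ii), the cone $C$ is pointed and $C\cap(-C)^\varepsilon=\{0\}$. By Theorem 2.1 it is not diffuse, so Lemma 2.1 applies. □

**Remark 6.1.** Results that assume a bounded base, such as [1, Proposition 5.1] and the density theorems of [2, 3], therefore hold in $Y$ for closed normal cones. Under the norm of Theorem 2.2, the same proof shows that a nonzero closed convex cone in $\ell^2$ is well-based whenever its enlargement of the prescribed radius is pointed.

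**Proposition 6.1.** *A nonempty closed convex set $A\subset Y$ with closed affine hull has nonempty interior relative to that hull. In particular, every closed convex generating cone in $Y$ has an interior point.*

*Proof.* After translating, intersecting with a ball and passing to a subspace, we may assume that $0\in A\subset D_Y$ and that $A$ spans $Y\neq\{0\}$. The set $A-A$ is weakly compact, convex, symmetric and absorbing, so it contains $cD_Y$ for some $c>0$.

Take a dense sequence $(a_n)$ in $A$, and translate $A$ so that $\sum2^{-n}a_n=0$. Its support function $h$ then satisfies
$$0<h(f)\le2\|f\|,\qquad h(f)+h(-f)\ge c\|f\|\qquad(f\in Y^*\setminus\{0\}).$$

If $0\notin\operatorname{int}A$, there are unit functionals $f_n$ with $h(f_n)\to0$. They are weakly null, because $h$ is weakly lower semicontinuous and $Y$ is reflexive. Pass to a basic subsequence with basis constant at most $2$ and $\sum h(f_n)\le c/16$. On the closed convex cone $C$ that it generates, $h\le\frac c4\|\cdot\|$. Hence, for $f,g\in C$,
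$$c\|f\|\le h(f)+h(g)+h(-f-g)\le\frac c2\|f\|+\Big(2+\frac c4\Big)\|f+g\|.$$
So $C$ is both normal and diffuse. This contradicts Corollary 6.1 and Lemma 2.1 for $Y^*$. □

In particular, every closed convex pointed generating cone in $Y$ admits a finite Lipschitz Gerstewitz functional [1, Theorem 4.1(vi)]. We can also determine exactly which solutions of a convex problem in $Y$ survive an enlargement.

**Proposition 6.2.** *Let $K\subset Y$ be a nonzero closed convex pointed cone, $M\subset Y$ a convex set, and $\bar x\in M$. Put $T=\operatorname{cl}\operatorname{cone}(M-\bar x)$. The following are equivalent:*

*(i) $(M-\bar x)\cap(-K^\varepsilon)=\{0\}$ for some $\varepsilon>0$;*

*(ii) $T\cap(-K)=\{0\}$, and either $K$ is normal or $T$ is not diffuse.*

*Proof.* Under (i), we have $d(u,-K)\ge\varepsilon\|u\|$ on $T$, so $T\cap(-K)^{\varepsilon/2}=\{0\}$. By Theorem 2.1, one of $T$ and $K$ is not diffuse. In the second case, $K$ is normal by Lemma 2.1.

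For the converse we follow the compactness argument of [1, Proposition 5.1]. If (i) fails, there are unit vectors $u_n\in T$ and vectors $v_n\in K$ with $u_n+v_n\to0$. Every weak cluster point of $(u_n)$ lies in $T\cap(-K)$. If this intersection is $\{0\}$, then both $T$ and $K$ are diffuse, and $K$ is not normal by Corollary 6.1. So (ii) fails. □

Finally, the condition $\rho(n)\to\infty$ in Theorem 2.1 is the exact threshold.

**Corollary 6.2.** *Let $\rho:\mathbb N\to(1,\infty)$ be nondecreasing, and let $\mathcal X_\rho$ be the class of infinite dimensional Banach spaces with $d_n\le\rho(n)$ for all $n$. The following are equivalent:*

*(i) $\rho$ is bounded;*

*(ii) every space in $\mathcal X_\rho$ contains a nonzero closed normal cone that is not well-based;*

*(iii) every space in $\mathcal X_\rho$ contains a closed convex generating cone with empty interior;*

*(iv) every space in $\mathcal X_\rho$ contains an unconditional basic sequence.*

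*Proof.* If $\rho$ is bounded, the criterion quoted in Proposition 4.1 shows that every space in $\mathcal X_\rho$ is isomorphic to a Hilbert space. An orthonormal basis and its positive cone give (ii)–(iv). If $\rho$ is unbounded, the space of Theorem 2.1 violates all three statements, by Corollary 6.1, Proposition 6.1 and Remark 2.1. □
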